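\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{ass}{Assumption}
\newtheorem{rmk}{Remark}
\newtheorem{defi}{Definition}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bc}{\mathbf{c}}

\begin{document}

\title{Dynamic constraints on the perfect phylogeny mixture model with Brownian abundances: degeneracy over all trees and sharp sampling thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The perfect phylogeny mixture (PPM) model explains mutation abundances by a tree on $q$ mutant types and the abundances of these types. Many trees can fit the same noiseless data. Marangola, Sheikholeslami and Bento \cite{MSB} proposed a \emph{dynamic constraint} (DC), which rejects a tree if the abundances it implies have a larger sum of squared increments than the true ones. They studied a uniformly random tree with independent Brownian abundances, conditioned to stay non-negative on $[0,n]$. For large $n$, they showed that the DC divides the expected number of solutions by at least $(q-1)(q-2)/(36en)$. Their theorem assumes continuous observation and counts only trees within one leaf move of the truth.

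In this paper we keep their noiseless ensemble, but we count all trees and observe the population at only $N+1$ equally spaced times. For $1\le n\le q^{o(1)}$, we prove that the DC divides the expected number of solutions by $\min\{N^2,q\}^{q}\,q^{o(q)}$. For $1\le n\le q^{O(1)}$, we find two sharp thresholds as $q\to\infty$. The threshold for the expected number of solutions under the DC to tend to one is $N\sim\kappa\sqrt q/\log q$, where $\kappa\approx3.219$ is explicit. The threshold for the solution to be unique with high probability is much lower, $N\sim\frac12(\log q/\log\log q)^2$, and below it no estimator recovers the tree.
\end{abstract}

\section{Introduction}

Bulk sequencing of a tumor measures how common each mutation is, but not which mutations occur together in a cell. The ancestry of the clones must therefore be inferred from a model. In the perfect phylogeny mixture (PPM) model \cite{ElKebir,Pradhan}, each mutation appears once and is never lost. The observed mutation abundances $F^*$, the ancestry matrix $U^*$ and the mutant abundances $M^*$ then satisfy
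\begin{equation}\label{eq:ppm}
F^*=U^*M^*.
\end{equation}
The same $F^*$ often has other factorizations $UM$ with $M\ge0$. Following \cite{MSB}, we call this \emph{degeneracy}.

As an example, let mutant $1$ have children $2$ and $3$, let $4$ be a child of $2$, and let $5$ be a child of $3$. Suppose that their counts at two sampling times are
\[
M^*_1=[1,1],\qquad M^*_2=M^*_3=[2,2],\qquad M^*_4=[5,4],\qquad M^*_5=[4,5].
\]
Neither leaf can be moved alone, because its new parent would get a negative count. The two leaves can, however, trade parents. This gives a second solution, with $M_2=[3,1]$ and $M_3=[1,3]$. Its abundances change faster: the sum of their squared increments is $r(M)=10$, whereas $r(M^*)=2$.

The \emph{dynamic constraint} (DC) of Marangola, Sheikholeslami and Bento \cite{MSB} is the requirement $r(M)\le r(M^*)$. To measure its effect, they draw a uniform tree on $q$ nodes and let the abundances be independent Brownian motions conditioned to stay non-negative on $[0,n]$. Let $E$ and $E'$ be the expected numbers of solutions without and with the DC. Their main result on the DC \cite[Theorem 3]{MSB} is that, for large $n$,
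\begin{equation}\label{eq:old}
E/E'\ge\frac{(q-1)(q-2)}{36en}.
\end{equation}
Two restrictions are in force in \eqref{eq:old}. Only $U^*$ and the trees obtained from it by moving one leaf are counted, so the second solution in our example is left out. Also, the number of samples is sent to infinity. Removing the first restriction is posed as a problem in \cite[Section VI]{MSB}.

We remove both restrictions and give matching upper and lower bounds. It turns out that the alternatives that are hardest to exclude are not leaf moves. They are trees in which many nodes, each with many children, trade children with each other.

\subsection{Paper organization and summary of main results}

Section \ref{sec:notation} fixes the notation, Section \ref{sec:background} defines the model and the ensemble, and Section \ref{sec:related} discusses earlier work. Section \ref{sec:main} contains the theorems and their proofs, and Section \ref{sec:conclusion} lists open problems. Most lemmas are proved in the appendices.

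All our results concern the ensemble of \cite{MSB} with $n\ge1$, observed without noise at $N+1$ equally spaced times. All trees are counted.
\begin{itemize}
\item In Section \ref{sec:ratio}, we prove that $\log(E/E')=q\log\min\{N^2,q\}+O(q\log(n\log q))$. For $n=q^{o(1)}$ and $N\ge\sqrt q$, this replaces the quadratic bound \eqref{eq:old} by $q^{q-o(q)}$. The exponent is optimal, since there are $q^{q-2}$ trees.
\item In Section \ref{sec:mean}, for $n\le q^{O(1)}$, we prove that $E'$ drops from exponentially large to $1+o(1)$ at $N\sim\kappa\sqrt q/\log q$.
\item In Section \ref{sec:typical}, for $n\le q^{O(1)}$, we prove that the probability of a unique solution under the DC jumps from $0$ to $1$ at $N\sim\frac12(\log q/\log\log q)^2$, and that no estimator has a lower threshold. In contrast, for fixed $n$ and without the DC, a typical instance has $q^{q-o(q)}$ solutions however large $N$ is.
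\end{itemize}

\section{Notation}\label{sec:notation}

\noindent\textbf{Global parameters.} There are $q$ mutant types, labeled by $[q]=\{1,\dots,q\}$. The observation window is $[0,n]$, and the sampling times are $t_\ell=\ell n/N$ for $\ell=0,\dots,N$. Logarithms are natural and $\log^+x=\max\{\log x,0\}$. We set
\begin{equation}\label{eq:constants}
L=\frac{\log q}{\log\log q},\qquad \kappa=4\max_{x>0}\frac{\log(1+x^2)}{x}\approx3.219 .
\end{equation}
The maximum is attained at $x_*\approx1.980$.

\noindent\textbf{Trees.} Trees have node set $[q]$ and root $1$. The parent of $j\ne1$ is $\pi(j)$, the set of children of $i$ is $\partial i$, and $\Delta i$ contains $i$ and its descendants. With $\be_1,\dots,\be_q$ the standard basis, the parent matrix is given by $T\be_j=\be_{\pi(j)}$ and $T\be_1=0$. The ancestry matrix $U=(I-T)^{-1}$ has $U_{i,j}=1$ if $j\in\Delta i$ and $U_{i,j}=0$ otherwise. We identify a tree with $U$. A star marks the ground truth, and $d_i=|\partial^*i|$.

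\noindent\textbf{Matrices.} We write $A_i$ for row $i$ of $A$, and $A_{:,\cR}$ for the submatrix with columns in $\cR$. Norms and inner products are Euclidean (Frobenius for matrices).

\noindent\textbf{Asymptotics.} Limits are taken as $q\to\infty$ unless stated otherwise, and $n$ and $N$ may depend on $q$. The letter $C$ denotes a constant that may change between lines. It is absolute, as are the constants in $O(\cdot)$, except that under a hypothesis $n\le q^a$ these may depend on $a$.

\section{Background}\label{sec:background}

\subsection{The Brownian ensemble}

The following is \cite[Assumption 5]{MSB}, with the root labeled $1$. It is in force throughout the paper.

\begin{ass}\label{ass:main}
Let $q\ge3$ and $n\ge1$. The tree $U^*$ is uniform among the $q^{q-2}$ trees rooted at $1$. The trajectories $(M^*_{i,t})_{t\in[0,n]}$, $i\in[q]$, are i.i.d.\ and independent of $U^*$. Each starts at a point $\xi_i$ that is uniform on $[0,1]$. Given $\xi_i$, it is a Brownian motion of unit variance per unit time, conditioned to be non-negative on $[0,n]$.
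\end{ass}

We will use Cayley's formula in the form given by the Pr\"ufer code \cite{Moon}:
\begin{equation}\label{eq:cayley}
\sum_U\prod_{i=1}^q y_i^{|\partial i|}=y_1(y_1+\dots+y_q)^{q-2}.
\end{equation}

\subsection{Degeneracy with and without the DC}

We observe $F^*=U^*M^*$ at the times $t_0,\dots,t_N$. A candidate tree $U$ determines the abundances $M=U^{-1}F^*$, that is,
\begin{equation}\label{eq:M}
M_i=F^*_i-\sum_{j\in\partial i}F^*_j=M^*_i+\sum_{j\in\partial^*i}F^*_j-\sum_{j\in\partial i}F^*_j .
\end{equation}

\begin{defi}
A tree $U$ is a \emph{solution} if $M\ge0$ at all sampling times. It satisfies the \emph{DC} if $r(M)\le r(M^*)$, where
\[
r(M)=\sum_{i=1}^q\sum_{\ell=1}^N(M_{i,t_\ell}-M_{i,t_{\ell-1}})^2 .
\]
Let $Z$ be the number of solutions and $Z'$ the number of solutions that satisfy the DC. Let $E=\EE Z$ and $E'=\EE Z'$.
\end{defi}

We always have $1\le Z'\le Z\le q^{q-2}$. Moreover, $Z'=1$ exactly when $U^*$ is the unique minimizer of $r$ among the solutions. In that case $U^*$ can be identified without knowing $r(M^*)$.

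\section{Related work}\label{sec:related}

Degeneracy in the PPM model was studied in \cite{Pradhan,Qi}, through bounds for a given instance and through simulations. Constraints on birth and death times were introduced in \cite{Myers}. The closest work is \cite{MSB}, from which we take the DC, the ensemble and the question. That paper also enumerates all trees numerically for $q\le8$. We do not know of a later improvement of \eqref{eq:old}.

If the conditioning in Assumption \ref{ass:main} is ignored, the increments of $F^*$ follow a linear Gaussian structural equation model with equal error variances. Such models are identifiable \cite{Peters}, and the true graph minimizes the expected squared residual \cite{Loh}. The fact that $E'\to1$ when $N\to\infty$ with $q$ fixed is an instance of this principle. For graphs on $q$ nodes with in-degree $k$, \cite{Gao} shows that order $k\log(q/k)$ samples are necessary and sufficient when the eigenvalues of the covariance are bounded above and below. That upper bound grows with the fifth power of the eigenvalue bound. Here the root alone has variance $q$, so it does not give our thresholds.

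Finding the children of one node resembles regression with a binary $k$-sparse vector in dimension $p$. For unit noise and small $k/\sqrt p$, with $k$ large, the threshold for approximate recovery in that problem is $2k\log(p/k)/\log(1+k)$, an entropy divided by a Gaussian channel capacity \cite{Gamarnik,Reeves}. Our lower bounds come from the same comparison, which we carry out by Shannon's volume argument \cite{Shannon}. Our upper bounds sum Chernoff-type estimates over the alternatives, as is usual for planted structures; see, for example, \cite{Ding}. The main new ingredient is Lemma \ref{lem:det}. It controls the dependence between the residuals of different nodes for an arbitrary pair of compatible trees.

\section{Main results}\label{sec:main}

We first state the lemmas that bound degeneracy from above (Section \ref{sec:upper}) and from below (Section \ref{sec:lower}). The theorems follow in Sections \ref{sec:ratio}--\ref{sec:typical}.

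\subsection{Excluding alternative trees}\label{sec:upper}

Define the $q\times N$ matrix of scaled increments by $X_{i,\ell}=\sqrt{N/n}\,(M^*_{i,t_\ell}-M^*_{i,t_{\ell-1}})$. Its rows are i.i.d., but they are not Gaussian. The first lemma limits the effect of the conditioning, uniformly in $N$. It is proved in Appendix \ref{app:rows}.

\begin{lem}\label{lem:rows}
For each $p\ge1$ there is a constant $C_p$ such that the following hold with $\Gamma_p=C_p\sqrt n$.
\begin{enumerate}
\item[(a)] The Lebesgue density of $(\xi_i,X_i)$ at a point $(\xi,x)$ is at most $2\sqrt n\,(2\pi)^{-N/2}/\xi$.
\item[(b)] The law of $X_i$ has a density $g$ with respect to the standard Gaussian measure, and $\|g\|_{L^p}\le\Gamma_p$.
\item[(c)] $\EE\|X_i\|^2\le2N+8\log\Gamma_2$.
\end{enumerate}
\end{lem}

\begin{defi}\label{def:exchange}
Let $U\ne U^*$, and let $K\ge2$ be an integer.
\begin{itemize}
\item $U$ is \emph{compatible} with $U^*$ if there is a total order $\prec$ on $[q]$ in which every child precedes its parent, in both trees.
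\item The \emph{exchange graph} is the directed graph with arc set $\{(\pi^*(j),\pi(j)):\pi(j)\ne\pi^*(j)\}$, without multiplicities. Its vertex set $\cS$ is the set of endpoints of these arcs, so $\cS=\{i:\partial i\ne\partial^*i\}$.
\item A \emph{hub} is a vertex of this graph with at least $2K$ out-neighbors or at least $2K$ in-neighbors.
\end{itemize}
We write $\cB$ for the set of hubs, $s=|\cS|\ge2$ and $b=|\cB|$.
\end{defi}

Almost surely, every solution is compatible with $U^*$. Indeed, the numbers $F^*_{i,0}$ are sums of the $\xi_j$ over distinct sets, so they are almost surely distinct. By \eqref{eq:M}, they increase from child to parent in every solution. Hence
\begin{equation}\label{eq:union}
\EE(Z'-1\mid U^*)\le\sum_{U\ne U^*\text{ compatible}}P_U,\qquad P_U\equiv\PP\big(r(M)\le r(M^*)\mid U^*\big).
\end{equation}
To estimate $P_U$, write
\begin{equation}\label{eq:W}
U^{-1}U^*=I+W,\qquad W=(T^*-T)U^* .
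\end{equation}
The DC then reads $\|X+WX\|\le\|X\|$. The next two lemmas, proved in Appendices \ref{app:det} and \ref{app:pair}, show that each vertex of the exchange graph makes this event less likely, and that each hub makes it much less likely.

\begin{lem}\label{lem:det}
Let $U\ne U^*$ be compatible with $U^*$. There is a set $\cR$ with $\cS\subseteq\cR\subseteq[q]$ and $|\cR|\le(2K+2)s$ such that, for all $\lambda>0$,
\[
\det\big(I+\lambda W_{:,\cR}^\top W_{:,\cR}\big)\ge\max\Big\{(1+\lambda)^{s/2},\ (\lambda K/2)^{(1-2/K)b}\Big\}.
\]
\end{lem}

When $N\ge L^2/2$ we will choose
\begin{equation}\label{eq:K}
K=\Big\lfloor\frac{N}{\log q\,\log\log q}\Big\rfloor,\qquad\text{so that } K\to\infty\text{ and }K\log q=o(N).
\end{equation}

\begin{lem}\label{lem:pair}
Let $U\ne U^*$ be compatible with $U^*$.
\begin{enumerate}
\item[(a)] For all $q$, $n$ and $N$, we have $P_U\le(\Gamma_2^6\,e^{-N/140})^s$.
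\item[(b)] Fix $a>0$ and $\theta\in(0,1)$. There are $c_\theta>0$ and $q_0(a,\theta)$ such that, if $q\ge q_0$, $n\le q^a$, $N\ge L^2/2$ and $K$ is given by \eqref{eq:K}, then
\[
P_U\le\exp\Big(-c_\theta Ns-\tfrac12(1-\theta)^4Nb\log K\Big).
\]
\end{enumerate}
\end{lem}

It remains to count the alternatives. Let $\nu(s,b)$ be the number of trees $U\neq U^*$ whose exchange graph has $s$ vertices and $b$ hubs. This number depends on $U^*$ and $K$. For a proof of the next lemma, see Appendix \ref{app:count}.

\begin{lem}\label{lem:count}
Let $K\ge2$.
\begin{enumerate}
\item[(a)] For $s_0>0$, the expected number of trees $U\ne U^*$ with $s\le s_0$ is at most $q2^q(1+s_0^2/q)^q$.
\item[(b)] $\EE\,\nu(s,b)\le q^{CKs}\exp(\frac14\kappa b\sqrt q)$.
\item[(c)] Fix $\theta\in(0,1)$. With probability $1-o(1)$, the tree $U^*$ is such that, for all $s$ and $b$,
\[
\nu(s,b)\le q^{CKs}\exp\big(\tfrac14(1+\theta)^2\,bL\log q\big).
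\]
\end{enumerate}
\end{lem}

\subsection{Families of trees that cannot be told apart}\label{sec:lower}

\begin{defi}\label{def:family}
Let $\cS$ and $\cJ$ be disjoint non-empty subsets of $[q]$ with $1\notin\cJ$. A non-empty set $\cC$ of trees is an \emph{$(\cS,\cJ)$-family} if its trees agree on the parent of every non-root node outside $\cJ$ and, in each of them, every $j\in\cJ$ satisfies $\pi(j)\in\cS$ and $\Delta j\cap\cS=\emptyset$.
\end{defi}

The sets $\Delta j$, $j\in\cJ$, are then disjoint and are the same for all trees of $\cC$. For a family we write $s=|\cS|$ and $v=s+\sum_{j\in\cJ}|\Delta j|$. The next lemma is proved in Appendix \ref{app:list}.

\begin{lem}\label{lem:list}
Let $n\le q^a$, and let $\cC$ be an $(\cS,\cJ)$-family. Let $\cL$ be a measurable map from the sampled data to sets of at most $\rho$ trees. For every $u>0$,
\[
\PP\big(U^*\in\cL(F^*)\mid U^*\in\cC\big)\le\frac1q+\frac1u+\frac{\rho}{|\cC|}\,q^{Cs}\Big(\frac{2euv}{s}\Big)^{sN/2}.
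\]
The same bound holds for $\PP(Z'\le\rho\mid U^*\in\cC)$, for every real $\rho>0$.
\end{lem}

\begin{lem}\label{lem:Eprime}
If $q\ge4$, $n\le q^a$ and $s$ is an integer with $1\le s<q$, then
\[
\log E'\ge q\log\Big(1+\frac{s^2}{q}\Big)-\frac{sN}{2}\log\frac{8eq}{s}-O(s\log q).
\]
\end{lem}

\begin{proof}
Let $\cS=[s]$, and make $2,\dots,s$ children of $1$. Take any rooted forest on the other $q-s$ nodes, and let $\cJ$ be its set of roots. Attaching these roots to $\cS$ in all possible ways gives a family $\cC$ with $|\cC|=s^{|\cJ|}$ and $v=q$. Different forests give disjoint families.

Put $H=q^{Cs}(8eq/s)^{sN/2}$, with $C$ as in Lemma \ref{lem:list}. That lemma, with $u=4$ and $\rho=|\cC|/(4H)$, gives $\PP(Z'\le\rho\mid U^*\in\cC)\le3/4$. Hence $\EE(Z'\mid U^*\in\cC)\ge|\cC|/(16H)$, and
\[
E'\ge\frac{1}{16Hq^{q-2}}\sum_{\text{forests}}s^{2|\cJ|}=\frac{s^2(q-s+s^2)^{q-s-1}}{16Hq^{q-2}} .
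\]
The equality is \eqref{eq:cayley} on $q-s+1$ nodes, with weight $s^2$ on the root and weight $1$ elsewhere. Finally, $(q-s+s^2)^{q-s-1}\ge(q+s^2)^qq^{-O(s)}$.
\end{proof}

The last lemma concerns the model without the DC. It is proved in Appendix \ref{app:E}.

\begin{lem}\label{lem:E}
For all $q\ge3$, $n\ge1$ and $N\ge1$, we have $\log E\ge q\log q-Cq\log(n\log q)$.
\end{lem}

\subsection{Reduction of degeneracy under the DC}\label{sec:ratio}

\begin{thm}\label{th:ratio}
There is an absolute constant $C$ such that, under Assumption \ref{ass:main}, for all $q\ge3$, $n\ge1$ and $N\ge1$,
\begin{equation}\label{eq:main}
\Big|\log\frac{E}{E'}-q\log\min\{N^2,q\}\Big|\le Cq\log(n\log q).
\end{equation}
In particular, if $n=q^{o(1)}$, then $E/E'=\min\{N^2,q\}^q\,q^{o(q)}$. Moreover, for any fixed $q$ and $n$, we have $E'\to1$ as $N\to\infty$.
\end{thm}

\begin{proof}
The last claim follows from \eqref{eq:union} and Lemma \ref{lem:pair}(a).

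Both terms on the left of \eqref{eq:main} lie in $[0,q\log q]$, so we may assume that $q$ is large and $n\le q$. By Lemma \ref{lem:E} and the bound $E\le q^q$, it suffices to prove that
\begin{equation}\label{eq:Eprime}
\log E'=q\log^+(q/N^2)+O(q\log\log q).
\end{equation}

\emph{Lower bound.} If $N>\sqrt q$, use $E'\ge1$. Otherwise, apply Lemma \ref{lem:Eprime} with $s=\lceil q/(N\log q)\rceil$. Since $sN\log q=O(q)$, we get $\log E'\ge q\log(q/N^2)-2q\log\log q-O(q)$.

\emph{Upper bound.} If $N\le\log^2q$, use $E'\le q^q$. Otherwise, Lemma \ref{lem:pair}(a) gives $P_U\le e^{-Ns/200}$. Let $s_0=200\,q\log q/N$. Every term of \eqref{eq:union} with $s>s_0$ is at most $q^{-q}$, so these terms sum to at most $1$. Bounding the other terms by $1$ and using Lemma \ref{lem:count}(a), we obtain
\[
E'\le2+q2^q\Big(1+\frac{200^2\,q\log^2q}{N^2}\Big)^q .
\]
This proves \eqref{eq:Eprime}.
\end{proof}

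\begin{rmk}
The setting of \cite{MSB} is the limit $N\to\infty$. In this limit $E'=1$, and $E$ is at least the expected number of solutions within one leaf move of $U^*$. Thus \eqref{eq:old} holds with all trees counted, including when $n$ is too large for \eqref{eq:main} to be informative. When $n=q^{o(1)}$, the ratio is $q^{q-o(q)}$.
\end{rmk}

\subsection{The threshold for expected degeneracy}\label{sec:mean}

Equation \eqref{eq:Eprime} suggests that $E'$ reaches $1$ near $N=\sqrt q$. We now locate this point precisely.

\begin{thm}\label{th:mean}
Fix $a>0$ and $\epsilon\in(0,1)$. Let Assumption \ref{ass:main} hold with $n\le q^a$, and let $\kappa$ be as in \eqref{eq:constants}.
\begin{enumerate}
\item[(a)] If $N\ge(1+\epsilon)\kappa\sqrt q/\log q$, then $E'\to1$.
\item[(b)] If $N\le(1-\epsilon)\kappa\sqrt q/\log q$, then $E'\ge e^{\epsilon q}$ for all large $q$.
\end{enumerate}
\end{thm}

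\begin{proof}
(a) Choose $\theta$ with $(1-\theta)^4(1+\epsilon)>1$, and take $K$ from \eqref{eq:K}. By \eqref{eq:union} and Lemmas \ref{lem:pair}(b) and \ref{lem:count}(b),
\[
E'-1\le\sum_{s\ge2}\sum_{b=0}^s q^{CKs}e^{-c_\theta Ns}\exp\Big(b\Big[\tfrac14\kappa\sqrt q-\tfrac12(1-\theta)^4N\log K\Big]\Big).
\]
Here $\log K\ge(\frac12-o(1))\log q$, so the square bracket is negative for large $q$. Since $K\log q=o(N)$, the sum is at most $\sum_{s\ge2}(s+1)e^{-c_\theta Ns/2}$, which tends to $0$.

(b) Apply Lemma \ref{lem:Eprime} with $s=\lceil x_*\sqrt q\,\rceil$. As $\kappa x_*/4=\log(1+x_*^2)$, we get
\[
\log E'\ge q\log(1+x_*^2)-(1+o(1))\tfrac14x_*\sqrt q\,N\log q-o(q)\ge(\epsilon-o(1))\,q\log(1+x_*^2).
\]
The claim follows because $\log(1+x_*^2)>1$.
\end{proof}

\subsection{The threshold for typical degeneracy}\label{sec:typical}

The proof of Theorem \ref{th:mean}(b) relies on rare ground truths that have many nodes of very large degree. A typical instance needs far fewer samples.

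\begin{thm}\label{th:typical}
Fix $a>0$ and $\epsilon\in(0,1)$. Let Assumption \ref{ass:main} hold with $n\le q^a$.
\begin{enumerate}
\item[(a)] If $N\ge\frac{1+\epsilon}{2}(\log q/\log\log q)^2$, then $\PP(Z'=1)\to1$.
\item[(b)] If $N\le\frac{1-\epsilon}{2}(\log q/\log\log q)^2$, then $\PP(Z'>e^{\sqrt q})\to1$. Furthermore, any list of at most $e^{\sqrt q}$ trees computed from the sampled data contains $U^*$ with probability $o(1)$.
\end{enumerate}
\end{thm}

\begin{proof}
(a) Choose $\theta$ with $(1-\theta)^4(1+\epsilon)>(1+\theta)^2$, and take $K$ from \eqref{eq:K}. Suppose that $U^*$ has the property in Lemma \ref{lem:count}(c). By \eqref{eq:union} and Lemma \ref{lem:pair}(b),
\[
\PP(Z'>1\mid U^*)\le\sum_{s\ge2}\sum_{b=0}^s q^{CKs}e^{-c_\theta Ns}\exp\Big(b\Big[\tfrac14(1+\theta)^2L\log q-\tfrac12(1-\theta)^4N\log K\Big]\Big).
\]
We have $\log K\ge(1-o(1))\log\log q$ and $L^2\log\log q=L\log q$. The square bracket is therefore negative for large $q$, and the sum tends to $0$ as in the proof of Theorem \ref{th:mean}.

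(b) Let $k=\lfloor L/2\rfloor$. Let $\cS$ be the set of non-root nodes of $U^*$ that have exactly $k$ children, all of which are leaves, and let $s=|\cS|$. Choosing one or two such nodes with their children, then a tree on the remaining nodes, and then the points of attachment, we find
\begin{align*}
\EE s&=\frac{(q-1)!}{k!\,(q-k-2)!}\cdot\frac{(q-k-1)^{q-k-2}}{q^{q-2}}\sim\frac{q}{e^{k+1}k!},\\
\EE\,s(s-1)&=\frac{(q-1)!}{(k!)^2(q-2k-3)!}\cdot\frac{(q-2k-2)^{q-2k-2}}{q^{q-2}}\sim(\EE s)^2 .
\end{align*}
By Stirling's bound, $e^{k+1}k!\le e^2k^{k+1/2}$. This is $o(\sqrt q)$, because $\frac L2\log L=\frac12\log q-\frac L2\log\log\log q$. Chebyshev's inequality now gives $\PP(s\ge\sqrt q)\to1$.

Let $\cJ$ be the set of children of the nodes in $\cS$. Let $\cC$ be the family obtained from $U^*$ by redistributing $\cJ$ among $\cS$, with $k$ children per node. All trees in $\cC$ have the same leaves, and so they give the same sets $\cS$ and $\cJ$. These families therefore partition the set of trees. If $s\ge\sqrt q$, then
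\[
|\cC|=\frac{(ks)!}{(k!)^s}\ge(s/e)^{ks}\ge\exp\big((\tfrac14-o(1))\,sL\log q\big).
\]
Apply Lemma \ref{lem:list} with $v=(k+1)s$, $u=\log\log q$ and $\rho=e^{\sqrt q}\le e^s$. By the hypothesis on $N$,
\[
\rho\,q^{Cs}\big(2eu(k+1)\big)^{sN/2}\le\exp\big((\tfrac{1-\epsilon}4+o(1))\,sL\log q\big).
\]
The bound of the lemma is thus $o(1)$, uniformly over the families with $s\ge\sqrt q$. Averaging over the families proves both claims.
\end{proof}

\begin{rmk}
Part (b) applies to any method of inference. In particular, no other choice of $r$, such as the $\ell_1$ variants tested in \cite{MSB}, has a lower threshold for recovering the tree.
\end{rmk}

\begin{rmk}
There are fewer than $q^2$ leaf moves, and each has $s=2$. By Lemma \ref{lem:pair}(a), $C\log q$ samples exclude all of them with high probability when $n\le q^a$. Between $C\log q$ and $(1-\epsilon)L^2/2$ samples, a count restricted to leaf moves therefore reports no degeneracy, although more than $e^{\sqrt q}$ solutions satisfy the DC.
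\end{rmk}

Our last theorem shows that, on a fixed window, the uniqueness in Theorem \ref{th:typical}(a) is due to the DC.

\begin{thm}\label{th:free}
Let Assumption \ref{ass:main} hold with $n$ fixed. For any $N=N(q)$, we have $\log Z/(q\log q)\to1$ in probability. Hence, for $N$ as in Theorem \ref{th:typical}(a), the DC reduces the number of solutions from $q^{q-o(q)}$ to one with probability $1-o(1)$.
\end{thm}

\begin{proof}
We regard the rows of $M^*$ and $F^*$ as continuous functions on $[0,n]$, with the supremum norm. For $j\ne1$ and fixed $k$,
\[
\PP(|\Delta^*j|=k)=\binom{q-2}{k-1}\frac{k^{k-2}(q-k)^{q-k-1}}{q^{q-2}}\to\frac{k^{k-1}e^{-k}}{k!}.
\]
These limits form the Borel distribution and sum to $1$. Fix $\delta\in(0,1)$ and make three choices, none of which depends on $q$.
\begin{itemize}
\item Choose an integer $m\ge5/\delta$ such that $\PP(|\Delta^*j|>m)\le\delta$ for large $q$.
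\item Choose $\eta>0$ such that $\PP(\min_tM^*_{i,t}\le m\eta)\le\delta$. This is possible because the minimum is almost surely positive.
\item By separability, choose finitely many disjoint Borel sets of functions, called cells, each of diameter at most $\eta$, with the following property. For each $k\le m$, a sum of $k$ independent trajectories lies in some cell with probability at least $1-\delta$. Let $Q$ be the number of cells.
\end{itemize}

Let $\cJ$ be the set of $j\ne1$ such that $F^*_j$ lies in a cell and the parent $i=\pi^*(j)$ satisfies $d_i\le m$ and $\min_tM^*_{i,t}>m\eta$. By \eqref{eq:cayley}, $\EE d_i^2\le5$, so the expected number of nodes whose parent has more than $m$ children is at most $5q/m$. Hence $\EE(q-|\cJ|)\le5\delta q$ for large $q$. It follows that $|\cJ|\ge(1-\sqrt\delta)q$ with probability at least $1-5\sqrt\delta$.

Let $\sigma$ be a permutation of $\cJ$ such that $F^*_{\sigma(j)}$ and $F^*_j$ always lie in the same cell. Set $\pi(j)=\pi^*(\sigma(j))$ for $j\in\cJ$, and $\pi(j)=\pi^*(j)$ otherwise. For every $i$,
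\[
F^*_i-\sum_{j:\pi(j)=i}F^*_j=M^*_i+\sum_{j\in\cJ:\pi(j)=i}\big(F^*_{\sigma(j)}-F^*_j\big).
\]
If the last sum is not empty, it has at most $m$ terms, each of norm at most $\eta$, and $M^*_i>m\eta$. So the left side is positive on $[0,n]$ for every $i$. In particular $F^*_{\pi(j),0}>F^*_{j,0}$, so $\pi$ has no cycle. It thus defines a tree, and this tree is a solution.

There are at least $|\cJ|!/Q^q$ such permutations. Each tree arises from at most $\prod_i|\partial^*i\cap\cJ|!\le m^q$ of them. Therefore $Z\ge|\cJ|!/(Qm)^q$, and $\log Z\ge(1-\sqrt\delta-o(1))\,q\log q$ with probability at least $1-5\sqrt\delta$. Since $\delta$ is arbitrary and $Z\le q^q$, the theorem follows.
\end{proof}

\section{Conclusion and future work}\label{sec:conclusion}

For the noiseless Brownian ensemble of \cite{MSB}, with all trees counted, we have determined the exponent of $E/E'$ for every sampling rate when $n=q^{o(1)}$. For $n\le q^{O(1)}$, we have determined the number of samples at which the DC removes degeneracy, both in expectation and with high probability.

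Several questions remain. First, our results concern the number of solutions. We do not give an efficient algorithm that minimizes $r$ at the threshold of Theorem \ref{th:typical}.

Second, the relative error terms in the proof of that theorem decay very slowly, so its constant should not be read as a prediction for small $q$. The error term in \eqref{eq:main} also leaves the exponent of $E/E'$ open when $n$ is a power of $q$.

Finally, we use independent abundances with equal variances, and exact observations. It would be useful to know how the thresholds change with unequal variances, with abundances normalized to sum to one, or with sequencing noise.

\appendices

\section{Proof of Lemma \ref{lem:rows}}\label{app:rows}

Let $B$ be a standard Brownian motion, $\zeta=-\min_{[0,n]}B$ and $h(x)=\PP(\zeta\le x)$. With respect to the product of the uniform law on $[0,1]$ and Wiener measure, the pair $(\xi_i,M^*_i-\xi_i)$ has density
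\begin{equation}\label{eq:density}
(\xi,B)\mapsto\mathbb{I}(\zeta\le\xi)/h(\xi).
\end{equation}
By the reflection principle, $\zeta$ has the law of $\sqrt n\,|\gamma|$, where $\gamma$ is standard normal. So $h$ is concave on $[0,\infty)$ and $h(\sqrt n)>1/2$. Since $n\ge1$, this gives $h(x)\ge x/(2\sqrt n)$ on $[0,1]$. Under Wiener measure the scaled increments are standard Gaussian, with density at most $(2\pi)^{-N/2}$. This proves (a).

The integral of \eqref{eq:density} over $\xi$ is at most $2\sqrt n\log^+(1/\zeta)$, and $g$ is the conditional expectation of this integral given the increments. By Jensen's inequality, (b) holds with $C_p=2\|\log^+(1/|\gamma|)\|_{L^p}<\infty$.

By (b) and the Cauchy--Schwarz inequality,
\[
\EE e^{\|X_i\|^2/8}\le\Gamma_2\big(\EE e^{\gamma^2/4}\big)^{N/2}=\Gamma_2\,2^{N/4}.
\]
Jensen's inequality gives (c). \hfill$\square$

\section{Proof of Lemma \ref{lem:det}}\label{app:det}

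Call a set $\mathcal I\subseteq[q]$ \emph{independent} if the columns $W\be_j$, $j\in\mathcal I$, are linearly independent. Since $W$ has integer entries, the Gram determinant of an independent set is at least $1$. Expanding in principal minors, we get
\begin{equation}\label{eq:minors}
\det\big(I+\lambda W_{:,\cR}^\top W_{:,\cR}\big)=\sum_{\mathcal I\subseteq\cR}\lambda^{|\mathcal I|}\det\big(W_{:,\mathcal I}^\top W_{:,\mathcal I}\big)\ge\sum_{\mathcal I\subseteq\cR\text{ independent}}\lambda^{|\mathcal I|}.
\end{equation}
We exhibit many independent sets.

\emph{Step 1: the first bound.} The non-zero columns of $T^*-T$ are the incidence vectors $\be_{\pi^*(j)}-\be_{\pi(j)}$ of the arcs of the exchange graph. Since $U^*$ is invertible, the rank of $W$ is $s$ minus the number of weakly connected components of that graph. Every component has at least two vertices, so the rank lies between $s/2$ and $s$. Fix a maximal independent set $\cR_0$. If $\cR\supseteq\cR_0$, the subsets of $\cR_0$ contribute at least $(1+\lambda)^{s/2}$ to \eqref{eq:minors}.

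\emph{Step 2: the columns of $W$.} Let $A=I+W$. By compatibility, $(T^*-T)_{i,j}\ne0$ implies $j\prec i$, and $U^*_{i,j}\ne0$ implies $j\preceq i$. Hence
\begin{equation}\label{eq:triangular}
W_{i,j}\ne0\implies j\prec i .
\end{equation}
In particular, $(A\be_i)_i$ is a basis of $\mathbb R^q$. For $j\ne1$ we have $U^*\be_j=\be_j+U^*\be_{\pi^*(j)}$. Multiplying by $T^*-T$ gives
\begin{equation}\label{eq:column}
W\be_j=\be_{\pi^*(j)}-\be_{\pi(j)}+W\be_{\pi^*(j)}=A\be_{\pi^*(j)}-\be_{\pi(j)} .
\end{equation}

To each hub $i$ we assign a set $\cJ_i$ of $2K$ nodes and a vector $\bc_i$.
\begin{itemize}
\item If $i$ has at least $2K$ out-neighbors, choose nodes $j$ with $\pi^*(j)=i$ and with distinct values of $\pi(j)$. Set $\bc_i=A\be_i$.
\item Otherwise, choose nodes $j$ with $\pi(j)=i$ and with distinct values of $\pi^*(j)$. Set $\bc_i=\be_i$.
\end{itemize}
In both cases, by \eqref{eq:triangular}, the $\prec$-first non-zero coordinate of $\bc_i$ is $i$. Each node belongs to at most two of the sets $\cJ_i$. Let $\cR=\cS\cup\cR_0\cup\bigcup_{i\in\cB}\cJ_i$, so that $|\cR|\le(2K+2)s$.

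\emph{Step 3: a small subspace misses many columns.} Let $b_0=b-2\lfloor b/K\rfloor$. We claim that, for every subspace $\cV\subseteq\mathbb R^q$ of dimension $m<b_0$,
\begin{equation}\label{eq:miss}
|\{j\in\cR:W\be_j\notin\cV\}|\ge\tfrac K2(b_0-m).
\end{equation}

Call a hub $i$ \emph{saturated} if $W\be_j\in\cV$ for at least $K+1$ nodes $j\in\cJ_i$. By \eqref{eq:column}, the coset $\bc_i+\cV$ then contains $K+1$ vectors of the basis $(\be_l)_l$, or $K+1$ vectors of the basis $(A\be_l)_l$. Suppose that $p$ distinct cosets each contain $K+1$ vectors of the same basis. Taking differences within each coset gives $pK$ linearly independent vectors of $\cV$, so $p\le\lfloor m/K\rfloor$. Applying this to both bases, we see that the vectors $\bc_i$ of the saturated hubs lie in at most $2\lfloor b/K\rfloor$ cosets.

In each of these cosets, set aside the $\prec$-last saturated hub $i'$. For any other saturated hub $i$ of the same coset, the vector $\bc_i-\bc_{i'}$ lies in $\cV$, and its $\prec$-first non-zero coordinate is $i$. Over all cosets these coordinates are distinct, so the vectors are linearly independent. Hence there are at most $m+2\lfloor b/K\rfloor$ saturated hubs.

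At least $b_0-m$ hubs are therefore not saturated. Each has at least $K$ nodes $j\in\cJ_i$ with $W\be_j\notin\cV$, and each node is counted at most twice. This proves \eqref{eq:miss}.

\emph{Step 4: the second bound.} Choose $b_0$ elements of $\cR$ one at a time, each with its column outside the span of the earlier columns. By \eqref{eq:miss}, there are at least $(K/2)^{b_0}b_0!$ such sequences. So $\cR$ contains at least $(K/2)^{b_0}$ independent sets of size $b_0$, and \eqref{eq:minors} is at least $(\lambda K/2)^{b_0}$. Since $b_0\ge(1-2/K)b$, the second bound follows when $\lambda K\ge2$. When $\lambda K<2$ it holds because the determinant is at least $1$. \hfill$\square$

\section{Proof of Lemma \ref{lem:pair}}\label{app:pair}

Fix $U$ and $U^*$, take $\cR$ from Lemma \ref{lem:det}, and let $\theta\in(0,1)$. We first show that
\begin{equation}\label{eq:pairdet}
P_U\le\Gamma_{1/\theta}^{|\cR|}\,\det\big(I+\tfrac\theta4W_{:,\cR}^\top W_{:,\cR}\big)^{-(1-\theta)^2N/2}.
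\end{equation}
Let $\PP_0$ be the law under which the rows of $X$ are independent, the rows in $\cR$ are standard Gaussian, and the other rows keep their law. Put $Y=WX$ and
\[
\Lambda=\exp\big(-\tfrac12\langle X,Y\rangle-\tfrac18\|Y\|^2\big)=\prod_{i\in\cS}\exp\big(-\tfrac12\langle X_i,Y_i\rangle-\tfrac18\|Y_i\|^2\big).
\]
Here we used that the rows of $W$ outside $\cS$ vanish. By \eqref{eq:triangular}, $Y_i$ depends only on the rows $X_j$ with $j\prec i$. Integrating out the Gaussian rows $X_i$, $i\in\cS$, in decreasing order shows that $\EE_0\Lambda=1$.

The DC is the event $\mathcal D=\{\langle X,Y\rangle\le-\frac12\|Y\|^2\}$, and on it $\Lambda\ge e^{\|Y\|^2/8}$. By H\"older's inequality,
\[
\PP_0(\mathcal D)\le\EE_0\big[\Lambda^\theta e^{-\theta\|Y\|^2/8}\big]\le\Big(\EE_0e^{-\theta\|Y\|^2/(8(1-\theta))}\Big)^{1-\theta}\le\Big(\EE_0e^{-\theta\|Y\|^2/8}\Big)^{1-\theta}.
\]
For a standard Gaussian vector $\mathbf z$, a matrix $V$ and a fixed vector $\mathbf y$,
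\[
\EE e^{-\frac\lambda2\|V\mathbf z+\mathbf y\|^2}=\det(I+\lambda V^\top V)^{-1/2}\,e^{-\frac\lambda2\mathbf y^\top(I+\lambda VV^\top)^{-1}\mathbf y}\le\det(I+\lambda V^\top V)^{-1/2}.
\]
Condition on the rows outside $\cR$, and apply this to each of the $N$ columns of $Y$, with $V=W_{:,\cR}$ and $\lambda=\theta/4$. We obtain
\[
\PP_0(\mathcal D)\le\det\big(I+\tfrac\theta4W_{:,\cR}^\top W_{:,\cR}\big)^{-(1-\theta)N/2}.
\]
The true law of $X$ has density $\prod_{i\in\cR}g(X_i)$ with respect to $\PP_0$. By H\"older's inequality and Lemma \ref{lem:rows}(b), $P_U\le\Gamma_{1/\theta}^{|\cR|}\PP_0(\mathcal D)^{1-\theta}$. This proves \eqref{eq:pairdet}.

For (a), take $K=2$ and $\theta=1/2$. Then $|\cR|\le6s$ and $\Gamma_2\ge1$, so the first bound of Lemma \ref{lem:det} gives $P_U\le\Gamma_2^{6s}(9/8)^{-Ns/16}$. Finally, $\log(9/8)/16>1/140$.

For (b), take a weighted geometric mean of the two bounds of Lemma \ref{lem:det}. The logarithm of the determinant in \eqref{eq:pairdet} is at least
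\[
\tfrac{\theta s}{2}\log(1+\theta/4)+(1-\theta)(1-2/K)\,b\log(\theta K/8).
\]
Since $K\to\infty$, the second term is at least $(1-\theta)^2b\log K$ for large $q$. Also $|\cR|\log\Gamma_{1/\theta}=o(Ns)$, by \eqref{eq:K} and $n\le q^a$. So (b) holds with $c_\theta=\frac18\theta(1-\theta)^2\log(1+\theta/4)$. \hfill$\square$

\section{Proof of Lemma \ref{lem:count}}\label{app:count}

Let $G$ be a fixed loopless directed graph on $[q]$, with out-degrees $m_i$ and with $|G|$ arcs. If the exchange graph of $U$ is contained in $G$, then each true child of $i$ has at most $1+m_i$ possible parents in $U$. The number of such trees is therefore at most $\prod_i(1+m_i)^{d_i}$. By \eqref{eq:cayley},
\begin{equation}\label{eq:G}
\EE\prod_i(1+m_i)^{d_i}=(1+m_1)(1+|G|/q)^{q-2}\le q\,(1+|G|/q)^q .
\end{equation}

\emph{Proof of (a).} There are at most $2^q$ sets $\cS$ with $|\cS|\le s_0$. For each, apply \eqref{eq:G} to the complete directed graph on $\cS$.

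\emph{Proof of (b).} The \emph{template} of an exchange graph consists of $\cS$, $\cB$ and all arcs with an endpoint in $\cS\setminus\cB$. A vertex of $\cS\setminus\cB$ has fewer than $2K$ in-neighbors and fewer than $2K$ out-neighbors. So, for given $s$ and $b$, there are at most $(2q)^sq^{4Ks}$ possible templates, each with at most $4Ks$ arcs.

Given a template, let $G$ consist of its arcs and of all arcs between distinct vertices of $\cB$. Every exchange graph with this template is contained in $G$, and $|G|\le b^2+4Ks$. Thus \eqref{eq:G} is at most $q\,e^{4Ks}(1+b^2/q)^q$. By \eqref{eq:constants} with $x=b/\sqrt q$, we have $q\log(1+b^2/q)\le\frac14\kappa b\sqrt q$. Summing over the templates proves (b).

\emph{Proof of (c).} We first show that, with probability $1-o(1)$, every non-empty set $\cB\subseteq[q]$, of size $b=q^\beta$, satisfies
\begin{equation}\label{eq:degrees}
\sum_{i\in\cB}d_i\le(1+\theta-\beta)\,bL .
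\end{equation}
By \eqref{eq:cayley}, this sum exceeds by at most $1$ a binomial variable with parameters $q-2$ and $b/q$. Put $x=(1+\theta/2-\beta)L$, which lies in $[\theta L/2,2L]$. By the Chernoff bound, the binomial variable is at least $xb$ with probability at most
\[
(e/x)^{xb}=q^{-(1+\theta/2-\beta-o(1))b},
\]
uniformly in $b$. There are at most $(eq^{1-\beta})^b$ sets of size $b$. For large $q$ we have $1+xb\le(1+\theta-\beta)bL$, so \eqref{eq:degrees} fails for some set with probability at most $\sum_{b\ge1}q^{-\theta b/3}=o(1)$.

Now fix $U^*$ satisfying \eqref{eq:degrees}. In particular, $d_i\le2L$ for all $i$. Consider a template that arises from some tree $U$, and define $G$ as in (b). At most $d_i$ arcs of the template leave $i$. Hence $1+m_i\le3L$ for $i\in\cS\setminus\cB$, and $1+m_i\le b+2L\le3Lb$ for $i\in\cB$. Also $m_i=0$ outside $\cS$. Therefore
\[
\prod_i(1+m_i)^{d_i}\le(3L)^{2Ls}\prod_{i\in\cB}b^{d_i}\le q^{Cs}\exp\big(\tfrac14(1+\theta)^2\,bL\log q\big).
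\]
In the last step we used $L\log(3L)=O(\log q)$, then \eqref{eq:degrees}, and then $\beta(1+\theta-\beta)\le(1+\theta)^2/4$. Summing over the templates proves (c). \hfill$\square$

\section{Proof of Lemma \ref{lem:list}}\label{app:list}

We condition throughout on $U^*\in\cC$, so that $U^*$ is uniform on $\cC$. We represent a sampled trajectory by its initial value and its scaled increments. This is a linear bijection, and it maps row $i$ of $M^*$ to $(\xi_i,X_i)\in\mathbb R^{N+1}$.

\emph{Step 1: reducing the data.} For $i\in\cS$, let $\mathcal G_i$ be the union of $\{i\}$ and the sets $\Delta j$ with $j\in\cJ$ and $\pi^*(j)=i$. Let $v_i=|\mathcal G_i|$, so that $\sum_iv_i=v$. Define
\[
(\alpha_i,V_i)=\sum_{l\in\mathcal G_i}(\xi_l,X_l),\qquad \Theta=(\alpha_i,V_i)_{i\in\cS}.
\]
Let $\Xi$ be the collection of the rows of $M^*$ outside $\cS$. We claim that $F^*=\Phi(\Theta,\Xi)$ for a map $\Phi$ that depends only on $\cC$.

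If $l$ lies in some $\Delta j$ with $j\in\cJ$, then $F^*_l$ is a fixed sum of rows of $\Xi$. The other nodes form a subtree that is the same for all members of $\cC$. For such a node $l$, the row $F^*_l$ is a sum over $l$ and its descendants in this subtree, in which a node $i\in\cS$ contributes $(\alpha_i,V_i)$ and any other node contributes its row of $\Xi$. This proves the claim.

\emph{Step 2: a set of small volume.} Let $\mu=\EE X_1$ and $\sigma^2=2N+8\log\Gamma_2$. Let $\Omega$ be the set of all $(\alpha_i,V_i)_{i\in\cS}$ such that every $\alpha_i$ lies in $[0,q]$ and
\[
\sum_{i\in\cS}\|V_i-k_i\mu\|^2\le uv\sigma^2\quad\text{for some }(k_i)\in[q]^{\cS}.
\]
By independence and Lemma \ref{lem:rows}(c), $\EE\sum_i\|V_i-v_i\mu\|^2\le v\sigma^2$. So $\PP(\Theta\notin\Omega)\le1/u$. A ball of radius $R$ in $\mathbb R^m$ has volume at most $(2\pi eR^2/m)^{m/2}$. Using also $(1+4\log\Gamma_2/N)^{sN/2}\le\Gamma_2^{2s}$, we get
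\[
\operatorname{vol}\Omega\le q^{2s}\Big(\frac{2\pi euv\sigma^2}{sN}\Big)^{sN/2}\le(q\Gamma_2)^{2s}\Big(\frac{4\pi euv}{s}\Big)^{sN/2}.
\]

\emph{Step 3: summing over the family.} Let $\mathcal A$ be the event that $\xi_i\ge q^{-2}$ for all $i\in\cS$. It has probability at least $1-1/q$. Given $U^*$ and $\Xi$, the vector $\Theta$ is a translate of $(\xi_i,X_i)_{i\in\cS}$. By Lemma \ref{lem:rows}(a), its law restricted to $\mathcal A$ has density at most $f=(2\sqrt n\,q^2)^s(2\pi)^{-sN/2}$. Since $\Xi$ is independent of $U^*$,
\[
\PP\big(U^*\in\cL(F^*),\ \Theta\in\Omega,\ \mathcal A\big)\le\frac{f}{|\cC|}\,\EE\int_\Omega\sum_{U\in\cC}\mathbb I\big(U\in\cL(\Phi(\omega,\Xi))\big)\,d\omega\le\frac{\rho f\operatorname{vol}\Omega}{|\cC|}.
\]
As $n\le q^a$, we have $f\operatorname{vol}\Omega\le q^{Cs}(2euv/s)^{sN/2}$. This proves the first claim of the lemma.

\emph{Step 4: the bound for $Z'$.} Let $\cL(F^*)$ be the set of solutions $U$ for which at most $\rho$ solutions $\tilde U$ satisfy $r(\tilde U^{-1}F^*)\le r(U^{-1}F^*)$. Considering a member with the largest value of $r$ shows that $|\cL(F^*)|\le\rho$. Moreover, $U^*\in\cL(F^*)$ if and only if $Z'\le\rho$. \hfill$\square$

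\section{Proof of Lemma \ref{lem:E}}\label{app:E}

We use two standard facts about standard Brownian motion $B$; see \cite{LiShao}. The first is the small-ball bound
\begin{equation}\label{eq:smallball}
\PP\big(\textstyle\sup_{[0,1]}|B|\le x\big)\ge e^{-\pi^2/(8x^2)},
\end{equation}
which follows by stopping the martingale $e^{\pi^2t/(8x^2)}\cos(\pi B_t/(2x))$. The second is a consequence of the Cameron--Martin formula and holds in any dimension. If $\mathcal K$ is a symmetric Borel set of paths on $[0,n]$ and $\phi$ is a smooth path with $\phi(0)=0$, then
\begin{equation}\label{eq:shift}
\PP(B-\phi\in\mathcal K)\ge\exp\Big(-\frac12\int_0^n\|\phi'(t)\|^2dt\Big)\PP(B\in\mathcal K).
\end{equation}
Let $\psi(t)=\sqrt{1+t}$. Inequalities between functions below are required to hold on all of $[0,n]$.

\emph{Step 1: one Brownian motion.} We claim that $\tau(x)\equiv\PP(|B|\le x\psi)\ge(2n)^{-C/x^2}$ for all $x>0$. Cover $[0,n]$ by the blocks $[2^m-1,2^{m+1}-1]$ with $0\le m\le\log_2(1+n)$. On block $m$, require that $B$ stay within $\frac x42^{m/2}$ of its value at the start of the block. These events are independent, and by \eqref{eq:smallball} each has probability at least $e^{-2\pi^2/x^2}$. If all of them hold, then for $t$ in block $m$ we have $|B_t|\le\frac x4\sum_{l\le m}2^{l/2}\le x2^{m/2}\le x\psi(t)$. This proves the claim.

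\emph{Step 2: a sum of trajectories.} Let
\[
p_k=\PP\Big(\Big|\sum_{j=1}^kM^*_j-\frac{k\psi}2\Big|\le\frac\psi8\Big).
\]
We claim that $p_k\ge(16k)^{-k}(2n)^{-Ck}$. Let $\mathcal K$ be the symmetric set of $k$-tuples of paths $(w_j)$ with $|w_j|\le\psi/2$ for all $j$ and $|\sum_jw_j|\le\psi/16$.

Let $B_1,\dots,B_k$ be independent Brownian motions, with average $\bar B$. Then $\sqrt k\,\bar B$ is a standard Brownian motion independent of $(B_j-\bar B)_j$. The event that $|B_j-\bar B|\le\psi/4$ for all $j$ has probability at least $\tau(1/8)^k$. Together with $|k\bar B|\le\psi/16$, it implies $(B_j)_j\in\mathcal K$. Hence
\[
\PP\big((B_j)_j\in\mathcal K\big)\ge\tau(1/8)^k\,\tau\big(1/(16\sqrt k)\big)\ge(2n)^{-Ck}.
\]
By \eqref{eq:shift}, shifting every coordinate by $(\psi-1)/2$ costs a factor of at most $(1+n)^{k/32}$.

Now suppose that $(B_j-(\psi-1)/2)_j\in\mathcal K$ and that $\xi_j\in[\frac12,\frac12+\frac1{16k}]$ for all $j$. Then the paths $\xi_j+B_j$ are non-negative, so the density \eqref{eq:density} of each is at least $1$. Their sum is within $\frac1{16}+\frac\psi{16}\le\frac\psi8$ of $k\psi/2$. The claim follows.

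\emph{Step 3: counting solutions.} We may assume that $q$ is large. Let $k=\lceil\log q\rceil$ and $s=\lfloor q/(k+1)\rfloor$. Let $\cS=[s]$, and let $\cJ$ be a set of $ks$ other nodes. Let $\cC$ be the set of trees in which every non-root node outside $\cJ$ is a child of $1$, and every node of $\cS$ has exactly $k$ children in $\cJ$. The nodes of $\cJ$ are leaves in these trees. We have $|\cC|=(ks)!/(k!)^s\ge(s/e)^{ks}$, so
\[
\log|\cC|\ge q\log q-O(q\log\log q).
\]

Call $U\in\cC$ \emph{balanced} if $|\sum_{j\in\cJ\cap\partial i}M^*_j-k\psi/2|\le\psi/8$ for every $i\in\cS$. The number $\Upsilon$ of balanced trees depends only on the rows of $M^*$ in $\cJ$, and $\EE\Upsilon=|\cC|\,p_k^s$. Let $\mathcal A$ be the event that $M^*_i\ge\psi/4$ for all $i\in\cS$. It is independent of $\Upsilon$ and has probability at least $p_1^s$.

Suppose that $\mathcal A$ holds and that $U^*$ is a balanced member of $\cC$. Then, by \eqref{eq:M}, every balanced tree is a solution. Since $U^*$ is uniform and independent of $M^*$,
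\[
E\ge\frac{\PP(\mathcal A)\,\EE\Upsilon^2}{q^{q-2}}\ge\frac{p_1^s\,p_k^{2s}\,|\cC|^2}{q^{q}} .
\]
By Step 2, $\log(p_1^sp_k^{2s})\ge-Cq\log(n\log q)$. Taking logarithms proves the lemma. \hfill$\square$

\end{document}
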